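\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\round}{round}
\DeclareMathOperator{\arcsinh}{arcsinh}

\title{Trading Bits for Spins:\\ Exact Emulation of Discrete Ising Models with One-Bit Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ising machines store each coupling with only a few bits, and rounding the couplings changes the problem being solved. The missing bits can be replaced by extra spins. However, the standard exact method needs of order $WN^2$ spins for a dense $N$-spin model with integer couplings of modulus at most $W$. We show that $O(N(W+\log^5N))$ spins suffice on a fully connected machine whose only coupling values are $0$ and $-1$. The encoding is randomized and efficient, and with high probability it reproduces the whole energy function exactly, up to a scale and a shift. Thus, for any fixed number of bits, weighted Max-Cut reduces to unweighted Max-Cut on a nearly linear number of vertices. A variant uses $O(N\sqrt W+N^{3/2}\log^2N)$ spins, which is optimal up to a constant factor when $W\ge N\log^4N$. We also treat arbitrary real couplings on machines with analog errors, when each problem spin is read from a group of machine spins. For $N^{-1/2}\le\varepsilon\le1$, the worst-case number of spins needed to resolve energies robustly to relative accuracy $\varepsilon$ is $\Theta(N/\varepsilon^2)$. The upper bound uses only the couplings $\pm1$, while the lower bound allows all real couplings in $[-1,1]$.
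\end{abstract}

\section{Introduction}

A large class of combinatorial optimization problems can be posed as the minimization of an Ising Hamiltonian \cite{lucas},
\begin{equation}
H_J(x)=-\frac12\sum_{i\ne j}J_{ij}x_ix_j,\qquad x\in\{\pm1\}^N,
\label{eq:ham}
\end{equation}
where $J$ is a symmetric matrix with zero diagonal. Special-purpose minimizers of Eq.~\eqref{eq:ham} have been built from superconducting circuits \cite{johnson}, optical oscillators \cite{inagaki}, CMOS chips \cite{yamaoka}, and field-programmable gate arrays \cite{goto}.

None of these machines accepts an arbitrary $J$. A recent fully connected coherent Ising machine, for example, has about $50{,}000$ spins but only eight bits per coupling \cite{radons}. Analog devices have control errors as well \cite{albash}. Sasaki and Aonishi \cite{sasaki} pointed out that bits and spins compete for the same hardware, and asked how many bits are needed. They answered this for the Hopfield model, using Sompolinsky's replica theory \cite{sompolinsky}, in which rounding acts as an added spin-glass coupling. They found that four bits lose about $2\%$ of the memory capacity and eight bits almost none, and they suggested that other Ising models behave similarly.

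For a general problem, rounding need not preserve even the ground states. An antiferromagnetic triangle whose unequal couplings are rounded to a common value already acquires false ones. The general form of the question is therefore one of exchange: how many extra spins make up for the missing bits?

Several exchanges are known. Suppose that the couplings are integers with $|J_{ij}|\le W$. The interaction-extension method of Oku \textit{et al.} \cite{oku} is exact, and it has recently been tested on a quantum annealer \cite{ohno} and on a coherent Ising machine \cite{radons}. It attaches separate auxiliary spins to each bond, so reducing a dense problem to unit couplings takes of order $WN^2$ spins. Other methods replace each spin by ferromagnetically bound copies \cite{young,vinci,singh}. To guarantee exactness by the usual chain-strength rule \cite{choi}, one needs about $\sqrt{WN}$ copies, or $N^{3/2}\sqrt W$ spins in all. In complexity theory, Crescenzi \textit{et al.} \cite{cst} removed weights by joining copies through pseudorandom graphs, but their reduction is approximate. The exact reductions of Jansen and W{\l}odarczyk \cite{jw} keep the number of variables linear, but allow polynomially large weights. To our knowledge, no exact and efficient reduction to one-bit coupling with a nearly linear number of spins was known, even for three-bit problems.

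In this paper, we give such a reduction. We construct, by a randomized algorithm, a fully connected machine with couplings in $\{0,-1\}$ and
\begin{equation}
M\le CN\min\bigl\{\,W+\log^5N,\ \ \sqrt W+\sqrt N\log^2N\,\bigr\}
\label{eq:main}
\end{equation}
spins that reproduces $H_J$ exactly with high probability (Theorem~\ref{thm:exact}). Some problems require $M\ge\sqrt{W(N^2-1)}$ (Theorem~\ref{thm:lower}). Hence Eq.~\eqref{eq:main} is optimal up to logarithms for a fixed number of bits, and up to a constant for $W\ge N\log^4N$. A gap remains for intermediate $W$. We then consider real couplings and machines with analog errors. For group read-out and relative accuracy $\varepsilon\ge N^{-1/2}$, we show that the worst-case cost is $\Theta(N/\varepsilon^2)$ spins, whether the machine has one bit per coupling or unlimited precision (Theorem~\ref{thm:noisy}).

\section{Model}

A \emph{problem} is a matrix $J$ as in Eq.~\eqref{eq:ham}. A signed $b$-bit problem has integer entries with $|J_{ij}|\le W=2^{b-1}-1$. A \emph{machine} with $M$ spins is a symmetric $M\times M$ matrix $K$ with zero diagonal and entries in $[-1,1]$. Its energy is $H_K(s)=-\frac12s^TKs$ for $s\in\{\pm1\}^M$. Every pair of spins may be coupled. If all entries lie in $\{0,-1\}$, then $-K$ is the adjacency matrix of a simple graph, and
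\begin{equation}
H_K(s)=\#\{\text{edges}\}-2\,\#\{\text{edges cut by }s\}.
\label{eq:cut}
\end{equation}
Such a machine solves unweighted Max-Cut.

We also evaluate Eq.~\eqref{eq:ham} at magnetizations $m\in[-1,1]^N$. Since $H_J$ is affine in each coordinate, the fractional coordinates of $m$ can be moved one by one to $\pm1$ without raising the energy. This gives, in polynomial time, a state $\round(m)\in\{\pm1\}^N$ with
\begin{equation}
H_J(\round(m))\le H_J(m).
\label{eq:round}
\end{equation}
For the same reason, $H_J$ has the same maximum and minimum on $[-1,1]^N$ as on $\{\pm1\}^N$. We write $R=\max H_J-\min H_J$.

\begin{definition}
A machine $K$ \emph{emulates $J$ exactly} if there are a surjective decoder $\dec:\{\pm1\}^M\to\{\pm1\}^N$, a scale $c>0$, and a constant $E_0$ such that
\begin{equation}
\min_{s:\ \dec(s)=x}H_K(s)=cH_J(x)+E_0\qquad\text{for every }x\in\{\pm1\}^N.
\label{eq:exact}
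\end{equation}
\end{definition}

The ground states of the machine then decode to precisely the ground states of the problem. A machine state with excess energy $e$ decodes to a state with excess energy at most $e/c$. An emulation is useful only if $K$ and the decoder can be computed without solving the problem. Our construction has this property, and our lower bound does not assume it.

For analog machines we use a second notion. Let $G_1,\dots,G_N$ be disjoint nonempty groups of machine spins. They may depend on $J$ and need not cover all spins. Let $m_i(s)$ be the average of $s$ over $G_i$, and let $E_K(x)=\min\{H_K(s):m(s)=x\}$.

\begin{definition}
A machine with read-out groups \emph{$\varepsilon$-resolves} $J\neq0$ if, for all $s\in\{\pm1\}^M$ and $x\in\{\pm1\}^N$,
\begin{equation}
H_J(m(s))\ge H_J(x)+\varepsilon R\quad\Longrightarrow\quad H_K(s)\ge E_K(x)+M^{3/2}.
\label{eq:resolve}
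\end{equation}
\end{definition}

The margin $M^{3/2}$ is the energy scale of analog errors. Independent centered errors on the couplings, bounded by a small constant, form a matrix of operator norm less than $\sqrt M$ with high probability. Any such matrix changes every energy difference by less than $M^{3/2}$. By Eqs.~\eqref{eq:round} and \eqref{eq:resolve}, each ground state of the perturbed machine then yields a solution within $\varepsilon R$ of the optimum.

Throughout, $L=\log N$, $\|\cdot\|$ is the Euclidean or operator norm, and $C$ denotes absolute constants that may change from line to line.

\section{Theory}

\subsection{Superposed Auxiliary Spins}

If each spin of a dense problem is replaced by a few copies joined by random one-bit couplings, the resulting glassy term has norm of order $\sqrt N$. The few bonds available among the copies cannot hold them together against it. We therefore need a binding of strength about $\sqrt N$ for all $N$ spins at once, using only $O(N)$ auxiliary variables. It must also have exactly the same energy in all $2^N$ encoded states. The following system of linear constraints provides this.

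\begin{lemma}\label{lem:D}
For all sufficiently large $N$, a randomized polynomial-time algorithm produces a $0/1$ matrix $D$ with $n\le CN$ nonzero columns $d_1,\dots,d_n$. With $\lambda_a=\|d_a\|^2$, it has the following properties.
\begin{enumerate}
\item[(a)] $d_a\cdot d_b\le1$ for $a\ne b$.
\item[(b)] $\sum_bD_{ub}/\lambda_b\le CL^2$ for every row $u$.
\item[(c)] $\lambda_1=\dots=\lambda_{2N}=\lambda$, where $\lambda\ge\sqrt N/(CL^2)$.
\item[(d)] With probability at least $1-1/(2N)$, every $x\in\{\pm1\}^N$ has an extension $w(x)\in\{\pm1\}^n$ with $w_i=x_i$ and $w_{N+i}=-x_i$ for $i\le N$, and $Dw=0$.
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{app:D}. Each constraint contains of order $\sqrt N$ variables, so we cannot afford private slack spins that cover its whole range. Instead, the slack values of all constraints are stored in superposition on shared spins, at successively finer scales. The extension $w(x)$ only has to exist, and the algorithm never computes it.

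To see how Lemma~\ref{lem:D} produces a binding, note that the off-diagonal part of $D^TD$ has entries $0$ and $1$, and that its quadratic form is
\begin{equation}
\sum_{a\ne b}(d_a\cdot d_b)m_am_b=\|Dm\|^2+\sum_a\lambda_a(1-m_a^2)-\sum_a\lambda_a.
\label{eq:diag}
\end{equation}
For single spins the middle term vanishes. When $m_a$ is the magnetization of a group of copies, this term penalizes disagreement within the group with strength $\lambda_a$.

\subsection{One-Bit Coupling Exactly Equivalent to Multi-Bit Coupling}

\begin{theorem}\label{thm:exact}
Let $N\ge2$ and $W\ge1$ be integers, and let $J$ have integer entries with $|J_{ij}|\le W$. A randomized algorithm constructs a machine $K$ with couplings in $\{0,-1\}$, whose number of spins $M$ satisfies Eq.~\eqref{eq:main}, together with $c$, $E_0$, and a decoder. The algorithm and the decoder run in time polynomial in $M$. With probability at least $1-1/N$, the machine emulates $J$ exactly.
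\end{theorem}

The rest of this subsection is the proof. By adding isolated spins, we may assume that $N$ exceeds any fixed constant.

\subsubsection{Construction}

Take $D$ from Lemma~\ref{lem:D} and assume that the event in (d) occurs. Let $C_1$ be a large constant. Choose an even integer $k\ge C_1L^5$ and the scale $c$ in either of two ways:
\begin{equation}
\text{(I)}\quad c=k,\quad k\ge8W;\qquad\qquad
\text{(II)}\quad c=1,\quad k^2\ge8W,\quad k\lambda\ge32N.
\label{eq:cases}
\end{equation}
The machine will have $M=nk$ spins. The smallest admissible values of $k$ give the two terms of Eq.~\eqref{eq:main}. In both cases $2cW\le k^2/4$.

Extend $J$ by zeros to an $n\times n$ matrix. Let $\chi_{ab}=1$ if $a,b\le2N$, and $\chi_{ab}=0$ otherwise. Set $Q_{aa}=0$ and
\begin{equation}
Q_{ab}=\frac{k^2}{2}\,d_a\cdot d_b+c\,(W\chi_{ab}-J_{ab})\qquad(a\ne b).
\label{eq:Q}
\end{equation}
These are nonnegative integers. Write $Q_{ab}=k\nu_{ab}+\rho_{ab}$ with integers $\nu_{ab}\ge0$ and $0\le\rho_{ab}<k$. By (a),
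\begin{equation}
\nu_{ab}\le\frac k2\,d_a\cdot d_b+\frac k4\,\chi_{ab}<k\qquad(a\ne b).
\label{eq:nu}
\end{equation}
The remainder $\rho_{ab}$ vanishes unless we are in case (II) and $a,b\le2N$.

We replace each variable $a$ by a group of $k$ spins $s_a\in\{\pm1\}^k$, with no couplings inside the group. Let $\Pi$ be the $k\times k$ cyclic shift matrix. For each pair $a<b$, independently choose a uniformly random set $S_{ab}\subset\mathbb Z_k$ of size $\nu_{ab}$. Let $Z_{ab}$ consist of $\rho_{ab}$ of the ones of a matrix $\Pi^j$ with $j\notin S_{ab}$. Define the blocks of $K$ by
\begin{equation}
-K_{ab}=\sum_{j\in S_{ab}}\Pi^j+Z_{ab},\qquad K_{ba}=K_{ab}^T.
\label{eq:K}
\end{equation}
All couplings lie in $\{0,-1\}$. The use of pseudorandom graphs between copies follows Ref.~\cite{cst}.

Write $s_a=m_a\one+\delta_a$, where $m_a$ is the average of $s_a$. Since the entries of $s_a$ are $\pm1$,
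\begin{equation}
\|\delta_a\|^2=\|\delta_a\|_1=k(1-m_a^2).
\label{eq:delta}
\end{equation}
We measure the total disagreement by $V=\sum_a\lambda_a\|\delta_a\|^2$. Let $Y_{ab}(j)$ be the symmetric $M\times M$ matrix whose only nonzero blocks are $\Pi^j-\one\one^T/k$ in position $(a,b)$ and its transpose in position $(b,a)$. Put $Y=\sum_{a<b}\sum_{j\in S_{ab}}Y_{ab}(j)$. Every row and column of $\Pi^j$ sums to one, so $\Pi^j$ produces no cross terms between $m$ and $\delta$. Therefore
\begin{equation}
2H_K(s)=m^TQm+\delta^TY\delta+2\sum_{a<b}\bigl(s_a^TZ_{ab}s_b-\rho_{ab}m_am_b\bigr).
\label{eq:split}
\end{equation}
We call these the signal, glassy, and remainder terms, and bound them in turn.

\subsubsection{Signal Term}

Set $2E_0=-\frac{k^2}{2}\sum_a\lambda_a-2cWN$, and abbreviate $H_J(m_1,\dots,m_N)$ to $H_J(m)$. Equations \eqref{eq:diag}, \eqref{eq:Q}, and \eqref{eq:delta} give
\begin{align}
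m^TQm={}&2cH_J(m)+2E_0+\frac k2V\notag\\
&+\frac{k^2}{2}\|Dm\|^2+cW\Bigl(\sum_{a\le2N}m_a\Bigr)^2+cW\sum_{a\le2N}(1-m_a^2).
\label{eq:signal}
\end{align}
The second line is nonnegative, and it vanishes at $m=w(x)$.

\subsubsection{Glassy Term}

We show that, with probability at least $1-1/(2N)$,
\begin{equation}
\delta^TY\delta\ge-\frac k4V\qquad\text{for all }s.
\label{eq:glassy}
\end{equation}
It suffices to show that the largest eigenvalue of
\[
X=-\sum_{a<b}\sum_{j\in S_{ab}}\frac{Y_{ab}(j)}{\sqrt{\lambda_a\lambda_b}}
\]
is at most $k/4$. We use two known facts.

First, the expectation of a convex function of a sample sum does not decrease when sampling without replacement is changed to sampling with replacement. This is Theorem 4 of Ref.~\cite{hoeffding}, and it holds for matrix-valued samples \cite{gross}. The function $\Tr e^{\theta X}$ is convex in $X$. Applying this fact to one pair $(a,b)$ at a time, we may bound $\E\Tr e^{\theta X}$ as if all the shifts $j$ were independent and uniform.

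Second, independent random symmetric matrices $X_i$ satisfy
\[
\E\Tr\exp\Bigl(\theta\sum_iX_i\Bigr)\le\Tr\exp\Bigl(\sum_i\log\E e^{\theta X_i}\Bigr).
\]
This is Lemma 3.4 of Ref.~\cite{tropp}.

A summand $X_i$ belonging to the pair $(a,b)$ has mean zero, because $\sum_j\Pi^j=\one\one^T$. Its norm is at most $t=(\lambda_a\lambda_b)^{-1/2}$, and it acts only on the groups $a$ and $b$. Let $I_{ab}$ be the projection onto these groups. Convexity of the exponential on $[-t,t]$ gives
\[
e^{\theta X_i}\preceq I+(\cosh\theta t-1)I_{ab}+t^{-1}\sinh(\theta t)X_i .
\]
Taking expectations and using operator monotonicity of the logarithm, we get $\log\E e^{\theta X_i}\preceq\frac12\theta^2t^2I_{ab}$. Hence $\E\Tr e^{\theta X}\le Me^{\theta^2\sigma^2/2}$, where
\[
\sigma^2=\max_a\sum_{b\ne a}\frac{\nu_{ab}}{\lambda_a\lambda_b}
\le\frac k2\max_a\frac1{\lambda_a}\sum_uD_{ua}\sum_b\frac{D_{ub}}{\lambda_b}+\frac k4\cdot\frac{2N}{\lambda^2}
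\le CkL^4 .
\]
Here we used Eq.~\eqref{eq:nu} and properties (b) and (c). By Markov's inequality, the largest eigenvalue exceeds $k/4$ with probability at most
\[
M\exp\Bigl(-\frac{k^2}{32\sigma^2}\Bigr)\le CNk\exp\Bigl(-\frac{k}{CL^4}\Bigr).
\]
If $C_1$ is large, this is at most $1/(2N)$ for all $k\ge C_1L^5$. This proves Eq.~\eqref{eq:glassy}.

\subsubsection{Remainder Term and Decoding}

In case (I) the remainder term is zero. In case (II), note that $Z_{ab}$ has at most a single one in each row and column. Also, $|yy'-m_am_b|\le|y-m_a|+|y'-m_b|$ for $y,y'=\pm1$. By Eq.~\eqref{eq:delta},
\[
|s_a^TZ_{ab}s_b-\rho_{ab}m_am_b|\le\|\delta_a\|^2+\|\delta_b\|^2 .
\]
Only pairs with $a,b\le2N$ contribute. So the remainder term has modulus at most $4N\sum_{a\le2N}\|\delta_a\|^2\le4NV/\lambda\le kV/8$.

Substituting the three bounds into Eq.~\eqref{eq:split}, we obtain
\begin{equation}
H_K(s)\ge cH_J(m)+E_0+\frac{k}{16}V\qquad\text{for all }s.
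\label{eq:final}
\end{equation}
Define $\dec(s)=\round(m_1,\dots,m_N)$. Equations \eqref{eq:round} and \eqref{eq:final} give $H_K(s)\ge cH_J(\dec(s))+E_0$. Conversely, given $x$, take $s_a=w_a(x)\one$. Then $\delta=0$ and $\dec(s)=x$, and Eqs.~\eqref{eq:split} and \eqref{eq:signal} give $H_K(s)=cH_J(x)+E_0$. This proves Eq.~\eqref{eq:exact} and Theorem~\ref{thm:exact}.\qed

\medskip
By Eq.~\eqref{eq:final}, every ground state of the machine has $V=0$. A solution can therefore be read from one spin in each of the first $N$ groups.

Integer external fields with $|h_i|\le WN$ can be included at a constant-factor cost. Add $2N+1$ reference spins with mutual couplings $W$, and split each $h_i$ into integer couplings of modulus at most $W$ to these spins. Aligning a minority of $t$ reference spins with the majority gains at least $2Wt(N+1)$ and loses at most $2WtN$. After this alignment and, if needed, a global flip, the energy is that of the model with fields, up to a constant.

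\subsection{Minimum Number of Spins}

\begin{theorem}\label{thm:lower}
For all integers $N\ge3$ and $W\ge1$, there is an integer problem with $|J_{ij}|\le W$ such that every machine with couplings in $\{0,-1\}$ that emulates it exactly has $M^2\ge W(N^2-1)$.
\end{theorem}

\begin{proof}
Set every coupling to $W$, except for $J_{12}=J_{21}=W-1$. Up to a constant, $H_J(x)=x_1x_2-\frac W2(\sum_ix_i)^2$. Two states with equal magnetization and opposite $x_1x_2$ differ in energy by $2$. Machine energies differ by even integers, by Eq.~\eqref{eq:cut}, so $c\ge1$.

The all-plus state and a state with $x_1=x_2$ and $|\sum_ix_i|\le1$ differ in energy by at least $W(N^2-1)/2$. A cut contains at most $M^2/4$ edges, so machine energies differ by at most $M^2/2$. The claim follows.
\end{proof}

Together with Theorem~\ref{thm:exact}, this shows that the worst-case cost is $\Theta(N\sqrt W)=\Theta(2^{b/2}N)$ spins when $W\ge N\log^4N$.

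\subsection{Real Coupling and Analog Errors}

For real couplings there is no unit of energy, and different parts of $J$ may have very different magnitudes. The cost of a given relative accuracy nevertheless depends only on $N$ and $\varepsilon$.

\begin{theorem}\label{thm:noisy}
Let $N\ge2$ and $N^{-1/2}\le\varepsilon\le1$.
\begin{enumerate}
\item[(a)] Every real problem $J\ne0$ is $\varepsilon$-resolved by a machine with $M\le CN/\varepsilon^2$ spins, all of whose couplings are $\pm1$. For rational $J$, a randomized polynomial-time algorithm finds such a machine with probability at least $3/4$.
\item[(b)] There is a problem $J$ such that every machine that $\varepsilon$-resolves it has $M\ge N/(C\varepsilon^2)$, even if arbitrary real couplings in $[-1,1]$ are allowed.
\end{enumerate}
\end{theorem}

For (a), we generate random bounded patterns whose covariance encodes $J$. They serve as the couplings to a layer of hidden spins, as in the correspondence between Hopfield networks and restricted Boltzmann machines \cite{barra}. For (b), we show that a machine with exponentially many encoded ground states must also have a poor solution within $O(M^2/\sqrt N)$ of one of them in energy. The derivations are given in Appendices~\ref{app:upper} and \ref{app:lower}.

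\section{Discussion}

For a dense problem with a fixed number of bits, interaction extension \cite{oku} uses of order $N^2$ spins, and ferromagnetically bound copies use of order $N^{3/2}$. Theorem~\ref{thm:exact} uses $O(N\log^5N)$. In the replica analysis of Refs.~\cite{sasaki,sompolinsky}, discretization adds a glassy coupling that acts on every state. A glassy coupling also appears in Eq.~\eqref{eq:split}, but it acts only on the deviations $\delta$. The binding from Lemma~\ref{lem:D} dominates it, so it contributes no error to Eq.~\eqref{eq:exact}.

The results bear on both sides of the trade-off raised in Ref.~\cite{sasaki}. If the precision of a device is fixed, any fixed number of missing bits can be recovered with a spin overhead that is polylogarithmic in $N$. If instead the designer is dividing a fixed memory between bits and spins, bits are much cheaper. Exact one-bit emulation needs of order $2^bN^2$ couplings in the worst case, whereas direct storage needs of order $bN^2$ bits. For machines with analog errors of constant size, Theorem~\ref{thm:noisy} shows that programming precision beyond one bit saves at most a constant factor in the worst-case number of spins. That number grows like $4^b$ for accuracy $\varepsilon=2^{-b}\ge N^{-1/2}$.

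The results have several limitations. They are asymptotic, and our constants are far too large for present devices. They assume full connectivity. They concern energies, and say nothing about the time a particular dynamics takes to find a ground state or about finite-temperature distributions. Finally, we have not determined the cost of exact emulation when $W=N^\gamma$ with $0<\gamma<1$. There, Theorems~\ref{thm:exact} and \ref{thm:lower} differ by a factor of up to $N^{1/4}$, apart from logarithms. In our construction this loss comes from the remainder term in Eq.~\eqref{eq:split}.

\section{Conclusion}

We studied how many spins are needed to make up for a lack of coupling bits in a fully connected Ising machine. Every integer problem with $|J_{ij}|\le W$ can be emulated exactly, by an efficient randomized encoding, with one-bit couplings on $O(N(W+\log^5N))$ spins. For $W\ge N\log^4N$, the optimal worst-case cost is $\Theta(N\sqrt W)$. For real couplings, analog errors, and group read-out, the worst-case cost of relative accuracy $\varepsilon\ge N^{-1/2}$ is $\Theta(N/\varepsilon^2)$, and one bit per coupling attains it.

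\appendix

\section{Derivation of the Constraint Matrix}\label{app:D}

In this appendix, we prove Lemma~\ref{lem:D}. We first build a matrix $\widehat D$ with entries in $\{0,\pm1\}$, and remove the signs at the end. The argument draws on the approximation of zonoids by random zonotopes \cite{blm,talagrand} and on Kashin representations \cite{lv}. Those give bounded real coefficients. The sequence of scales below turns them into an exact solution in $\pm1$.

\subsection*{Supports}

Let $q$ be the smallest power of two with $q^2\ge1024N$. Let $\kappa$ be a power of two with $C_0L\le\kappa<2C_0L$, where $C_0$ is a large constant. Put $\lambda=q/(4\kappa^2)$. For large $N$, this is a power of two with $\lambda\ge2$, and $q\ge1024$.

Fix a subset $U$ of size $\lambda$ in the field $\F_q$. The rows of $\widehat D$ are the $r=\lambda q$ points of $U\times\F_q$. The \emph{line} with slope $\alpha$ and intercept $\beta$ is $\{(t,\alpha t+\beta):t\in U\}$. The $q$ lines of one slope partition the points, and two distinct lines share at most one point. There are two kinds of columns.

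\emph{Data columns.} Reserve $q/512$ slopes. The indicator vectors of their lines form a matrix $D_*$ with $q^2/512\ge2N$ columns.

\emph{Columns of scale $\ell$.} For each $\ell\in\{\lambda,\lambda/2,\dots,2,1\}$, put
\[
\kappa_\ell=\max\{\kappa,\ \kappa^2\ell/\lambda\},\qquad\Delta_\ell=\kappa_\ell\,\ell .
\]
Reserve $\Delta_\ell$ new slopes, and cut each of their lines into segments of $\ell$ points. Each segment supports one column, whose entries on the segment are independent uniform signs. These $\kappa_\ell r$ columns form a matrix $D_\ell$. Each point lies in exactly $\Delta_\ell$ of their supports.

There are enough slopes, since $\sum_\ell\Delta_\ell\le2\kappa^2\lambda=q/2$. The supports of any two columns of $\widehat D=(D_*,D_\lambda,\dots,D_1)$ share at most one point. Moreover,
\begin{equation}
\sum_\ell\kappa_\ell\le2\kappa^2+\kappa(1+\log_2\lambda)\le3\kappa^2 .
\label{eq:kappa}
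\end{equation}
Thus $\widehat D$ has at most $q^2/512+3q^2/4\le CN$ columns.

\subsection*{Fractional solutions at one scale}

Fix $\ell$ and write $\Delta=\Delta_\ell$. For $v\in\R^r$, let $\Phi(v)=\sum_T\|v|_T\|$, where $T$ runs over the segments of scale $\ell$. By the Cauchy--Schwarz inequality,
\begin{equation}
\Phi(v)\ge\frac{\Delta}{\sqrt\ell}\|v\|_1=\sqrt{\kappa_\ell\Delta}\,\|v\|_1 .
\label{eq:Phi}
\end{equation}
Khintchine's inequality, $\E|\sum_u\pm v_u|\ge\|v\|/\sqrt2$ \cite{szarek}, gives $\E\|D_\ell^Tv\|_1\ge\Phi(v)/\sqrt2$. To control all $v$ at once, let
\[
\Xi=\sup_{\|v\|_1\le1}\bigl|\,\|D_\ell^Tv\|_1-\E\|D_\ell^Tv\|_1\bigr| .
\]
Let $\hat d_T$ be the column supported on $T$, and let $\eta_T$ be independent uniform signs. For $\theta>0$, the symmetrization and contraction inequalities (Lemma 6.3 and Theorem 4.12 of Ref.~\cite{lt}) give, in this order,
\[
\E e^{\theta\Xi}
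\le\E\exp\Bigl(2\theta\sup_{\|v\|_1\le1}\Bigl|\sum_T\eta_T|\hat d_T\cdot v|\Bigr|\Bigr)
\le\E\exp\Bigl(4\theta\Bigl\|\sum_T\eta_T\hat d_T\Bigr\|_\infty\Bigr).
\]
Each coordinate of the last sum is a sum of $\Delta$ independent signs, so $\E e^{\theta\Xi}\le2re^{8\theta^2\Delta}$. Therefore $\Xi\le\sqrt{\kappa_\ell\Delta}/5$, except with probability $2re^{-\kappa_\ell/800}$. Since $1/\sqrt2-1/5>1/2$, Eq.~\eqref{eq:Phi} then gives
\begin{equation}
\|D_\ell^Tv\|_1\ge\tfrac12\Phi(v)\qquad\text{for all }v.
\label{eq:l1}
\end{equation}
For large $C_0$, Eq.~\eqref{eq:l1} holds at all scales with probability at least $1-1/(2N)$. We assume this from now on.

We claim that $y\in\R^r$ can be written as $D_\ell\zeta$ with $\|\zeta\|_\infty\le1$ whenever
\begin{equation}
\text{(i)}\quad\|y\|_\infty\le\tfrac12\kappa_\ell\sqrt\ell,
\qquad\text{or}\qquad
\text{(ii)}\quad\|y\|_\infty^2+\frac{\|y\|^2}{\Delta}\le\frac{\Delta^2}{4}.
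\label{eq:cover}
\end{equation}
By convex separation, it suffices to check that $y\cdot v\le\|D_\ell^Tv\|_1$ for all $v$. In view of Eq.~\eqref{eq:l1}, it is enough that $y\cdot v\le\Phi(v)/2$. In case (i), this follows from Eq.~\eqref{eq:Phi}.

In case (ii), the segments through a point $u$ are disjoint away from $u$. Hence
\[
\frac1\Delta\sum_{T\ni u}\|y|_T\|^2\le y_u^2+\frac{\|y\|^2}{\Delta}\le\frac{\Delta^2}4 .
\]
If $y_u\ne0$, Jensen's inequality gives $\sum_{T\ni u}\|y|_T\|^{-1}\ge2$. Applying Cauchy--Schwarz on each segment, we find
\[
\Phi(v)\ge\sum_{T:\,y|_T\ne0}\ \sum_{u\in T}\frac{|y_uv_u|}{\|y|_T\|}\ge2\sum_u|y_uv_u| ,
\]
which proves the claim.

\subsection*{Exact solutions}

Given $x$, assign the values $(x,-x)$ to the first $2N$ data columns. The number of remaining data columns is even. Assign $+1$ to half of them and $-1$ to the others. The resulting vector $z_*$ sums to zero. Put $y=-D_*z_*$, so that $\|y\|_\infty\le q/512$.

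To bound $\|y\|$, extend the lines to all $t\in\F_q$, which can only increase the norm. Two extended lines meet exactly once unless they are parallel. Therefore
\[
\|y\|^2\le q\|z_*\|^2+\Bigl(\sum_{\alpha,\beta}z_{*,\alpha\beta}\Bigr)^2-\sum_\alpha\Bigl(\sum_\beta z_{*,\alpha\beta}\Bigr)^2\le\frac{q^3}{512}.
\]
Since $\Delta_\lambda=q/4$ and $512^{-2}+128^{-1}<64^{-1}$, the vector $y$ satisfies (ii) at scale $\lambda$.

Suppose now that the current vector $y$ satisfies (i) or (ii) at a scale $\ell\ge2$. Write $y=D_\ell\zeta$ with $\|\zeta\|_\infty\le1$. Round the entries of $\zeta$ independently to $\pm1$, preserving their means. By Hoeffding's inequality and a union bound over the rows, some outcome $z_\ell$ satisfies
\[
\|y-D_\ell z_\ell\|_\infty\le\sqrt{2\kappa_\ell\,\ell\log(4r)}\le\tfrac12\kappa_{\ell/2}\sqrt{\ell/2}.
\]
The second inequality holds because $\kappa_\ell\le2\kappa_{\ell/2}$ and $\kappa_{\ell/2}\ge\kappa\ge32\log(4r)$. So the residual satisfies (i) at the next scale, and we replace $y$ by it.

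After scale $2$, the entries of the residual have modulus at most $\kappa_1/2$. They are even integers, because $q/512$ and all the $\Delta_\ell$ are even. At scale $1$, each point has $\kappa_1$ columns of its own, and these can represent every even integer in $[-\kappa_1,\kappa_1]$. We thus obtain a sign vector $z=(z_*,z_\lambda,\dots,z_1)$ with $\widehat Dz=0$.

\subsection*{Removal of the signs}

Write $\widehat D=D^+-D^-$, where $D^\pm$ are $0/1$ matrices with disjoint supports. Set
\[
D=\begin{pmatrix}D^+&D^-\\D^-&D^+\end{pmatrix},\qquad w(x)=\begin{pmatrix}z\\-z\end{pmatrix}.
\]
Then $Dw(x)=0$, which is (d). Each column of $\widehat D$ gives two columns of $D$ with the same weight and disjoint supports. Each of the two has a single one above each point of the original support. This gives (a) and (c). The sum in (b) equals $q/(512\lambda)+\sum_\ell\kappa_\ell$, which is at most $4\kappa^2$ by Eq.~\eqref{eq:kappa}.\qed

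\section{Derivation of the Upper Bound for Real Coupling}\label{app:upper}

In this appendix, we prove Theorem~\ref{thm:noisy}(a). The construction combines Grothendieck's inequality, the random embedding of Euclidean space into $\ell_1$ \cite{flm}, and Krivine's idea of distorting a covariance before applying a nonlinearity \cite{krivine}. The symbols $n$ and $k$ are chosen afresh.

\subsection*{Spectral normalization}

For $x,y\in\{\pm1\}^N$, put $u=(x+y)/2$ and $v=(x-y)/2$. Then $x^TJy=2H_J(v)-2H_J(u)\le2R$. Grothendieck's inequality, with Krivine's constant \cite{krivine,alon}, states that
\[
\sum_{i,j}J_{ij}\,u_i\cdot v_j\le1.79\max_{x,y\in\{\pm1\}^N}x^TJy
\]
for all unit vectors $u_i,v_j$.

Consider the semidefinite program that minimizes $\Tr\Gamma$ over diagonal matrices $\Gamma$ with $-\Gamma\preceq J\preceq\Gamma$. It is strictly feasible. Its dual maximizes $\sum_{i,j}J_{ij}(a_i\cdot a_j-b_i\cdot b_j)$ over vectors with $\|a_i\|^2+\|b_i\|^2=1$. Taking $u_i=(a_i,b_i)$ and $v_i=(a_i,-b_i)$ shows that the optimal value is at most $3.58R$. We can therefore compute a feasible $\Gamma$ with $0<\tau:=\Tr\Gamma\le4R$.

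Let $n_0=C_2N$, where $C_2$ is a large integer. Split spin $i$ into a block of $n_i=\max\{1,\lceil n_0\Gamma_{ii}/\tau\rceil\}$ sites. The total $n=\sum_in_i$ satisfies $n_0\le n\le2n_0$. For sites $u$ in block $i$ and $v$ in block $j$, put $B_{uv}=n_0J_{ij}/(2\tau n_in_j)$. If $\bar z\in\R^N$ denotes the block averages of $z\in\R^n$, then
\[
|\bar z^TJ\bar z|\le\sum_i\Gamma_{ii}\bar z_i^2\le\frac{\tau}{n_0}\|z\|^2 .
\]
Hence $B$ has zero diagonal and
\begin{equation}
\|B\|\le\frac12,\qquad\frac{z^TBz}{n}=-\beta H_J(\bar z),\qquad\beta:=\frac{n_0}{n\tau}\ge\frac1{8R}.
\label{eq:B}
\end{equation}
In particular, $|\beta H_J|\le1/2$ on $[-1,1]^N$.

\subsection*{Patterns}

Let $\Sigma=I+\arcsinh[B]$, with the function applied entrywise. The operator norm is submultiplicative under entrywise products. The power series of $\arcsinh$ therefore gives $\|\Sigma-I\|\le\arcsin(1/2)<1$. Let $g$ be a centered Gaussian vector with covariance $\Sigma$, and set $\xi_u=\sin g_u$. Then $\E\xi_u=0$ and $\E\xi_u\xi_v=e^{-1}\sinh\Sigma_{uv}$. For $z\in\{\pm1\}^n$, the variable $F_z=\xi\cdot z/\sqrt n$ thus has variance
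\[
e^{-1}\bigl(\sinh1-\beta H_J(\bar z)\bigr)\in[1/5,\,1].
\]

As a function of the standard Gaussian vector $\Sigma^{-1/2}g$, $F_z$ has gradient of norm at most $\sqrt2$ and Hessian of norm at most $2/\sqrt n$. We use the second-order Poincar\'e inequality (Ref.~\cite{chatterjee} and Theorem 1.1 of Ref.~\cite{npr}). It implies that a smooth function $F$ of a standard Gaussian vector, with mean $0$ and variance $1$, is within Wasserstein distance $2\sup\|\nabla F\|\sup\|\nabla^2F\|$ of a standard normal variable. Consequently,
\[
\bigl|\E|F_z|-\varphi(H_J(\bar z))\bigr|\le\frac{C}{\sqrt n},\qquad
\varphi(h)=\sqrt{\frac{2(\sinh1-\beta h)}{\pi e}} .
\]
On the range of $H_J$, the function $\varphi$ is concave and $\varphi'\le-\beta/6$.

Take $p=kn$ independent patterns $\xi^1,\dots,\xi^p$, where the integer $k$ is chosen below. Put
\[
f(z)=\frac{1}{p\sqrt n}\sum_{\mu=1}^p|\xi^\mu\cdot z| .
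\]
For fixed $z\in\{\pm1\}^n$, this is a $\sqrt{2/p}$-Lipschitz function of the underlying standard Gaussian variables. By Gaussian concentration, it deviates from its mean by more than $2/\sqrt k$ with probability at most $2e^{-n}$. So, except with probability $2(2/e)^n$,
\begin{equation}
|f(z)-\varphi(H_J(\bar z))|\le\eta:=\frac2{\sqrt k}+\frac C{\sqrt n}\qquad\text{for all }z\in\{\pm1\}^n.
\label{eq:vertex}
\end{equation}
For $z\in[-1,1]^n$, let $z'$ have independent $\pm1$ entries with mean $z$. The function $f$ is convex, $\varphi$ is concave, and $\E H_J(\bar z')=H_J(\bar z)$. Hence
\begin{equation}
f(z)\le\E f(z')\le\varphi(H_J(\bar z))+\eta .
\label{eq:solid}
\end{equation}

\subsection*{Machine}

Use $k$ visible copies of each of the $n$ sites and one hidden spin for each pattern, so that $M=2kn$. The group $G_i$ consists of all copies of the sites in block $i$. Let $\bar K$ couple each copy of site $u$ to hidden spin $\mu$ with strength $\xi_u^\mu$, and let its other entries be zero. If the copies have averages $z\in[-1,1]^n$, then $m(s)=\bar z$. The minimum of $H_{\bar K}$ over the hidden spins is
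\[
-kp\sqrt n\,f(z)=-\sqrt{k/8}\;M^{3/2}f(z).
\]

Finally, choose each $K_{ab}=K_{ba}\in\{\pm1\}$, $a<b$, independently with mean $\bar K_{ab}$. By Hoeffding's inequality, $|H_K(s)-H_{\bar K}(s)|\le M^{3/2}$ for all $s$, except with probability $2(2/e)^M$.

If $H_J(m(s))\ge H_J(x)+\varepsilon R$, then Eqs.~\eqref{eq:B}--\eqref{eq:solid} give
\[
H_K(s)-E_K(x)\ge M^{3/2}\Bigl[\sqrt{k/8}\,\Bigl(\frac{\varepsilon}{48}-2\eta\Bigr)-2\Bigr].
\]
Since $n\ge C_2N\ge C_2/\varepsilon^2$, a large $C_2$ makes the second term of $2\eta$ at most $\varepsilon/96$. The bracket is then at least $\varepsilon\sqrt{k/8}/96-\sqrt2-2$. This exceeds $1$ for $k=\lceil C/\varepsilon^2\rceil$, which proves Eq.~\eqref{eq:resolve} with $M\le CN/\varepsilon^2$. All the estimates leave room for performing the real arithmetic with polynomially many digits.\qed

\section{Derivation of the Lower Bound for Real Coupling}\label{app:lower}

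In this appendix, we prove Theorem~\ref{thm:noisy}(b). Let $P=\lfloor N/2\rfloor$, and take a problem made of $P$ ferromagnetic dimers,
\[
H_J(x)=-\sum_{i=1}^Px_{2i-1}x_{2i},\qquad R=2P .
\]
Suppose that $K$ $\varepsilon$-resolves it. Since $M\ge N$ and $\varepsilon^{-2}\le N$, the claim is immediate if $\varepsilon>1/16$ or $N<100$. We assume otherwise.

At least $p=\lceil P/2\rceil$ dimers satisfy $|G_{2i-1}|+|G_{2i}|\le2M/P$. Choose $p$ of them, and consider the ground states that equal $+1$ outside these dimers. A Hamming ball of radius $p/4$ contains at most a fraction $e^{-p/8}$ of $\{\pm1\}^p$. A greedy choice therefore gives at least $e^{p/8}$ such ground states, any two of which differ on at least $p/4$ dimers. For each of them, fix a machine state attaining $E_K(x)$.

Let $e_1,\dots,e_M$ be orthonormal eigenvectors of $K$, with eigenvalues ordered so that $|\mu_1|\ge|\mu_2|\ge\cdots$. Since $\sum_j\mu_j^2\le M^2$, we have $|\mu_j|\le M/\sqrt j$. Put $t=\lfloor p/8\rfloor\ge N/64$. Map each chosen machine state $s$ to the point
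\[
\Bigl((t/j)^{1/4}\,\frac{s\cdot e_j}{\sqrt M}\Bigr)_{j\le t}\in\R^t .
\]
These points lie in the ellipsoid $\mathcal E$ with semiaxes $(t/j)^{1/4}\ge1$. The unit balls around them lie in $2\mathcal E$. The volume of $2\mathcal E$ is that of a unit ball multiplied by
\[
2^t(t^t/t!)^{1/4}\le(2e^{1/4})^t<e^{p/8}.
\]
Hence two of the points are within distance $2$. Let $s,s'$ be their machine states and $x,x'$ their ground states. With $u=(s+s')/2$ and $v=(s-s')/2$, we have $\sum_{j\le t}\sqrt{t/j}\,(v\cdot e_j)^2\le M$. It follows that
\begin{equation}
v^TKv\le\sum_{j\le t}\frac{M}{\sqrt j}(v\cdot e_j)^2+\frac{M}{\sqrt t}\|v\|^2\le\frac{2M^2}{\sqrt t}.
\label{eq:vKv}
\end{equation}

Now mix the two states. Let $s''=u+\eta\circ v$, where $\circ$ is the entrywise product and $\eta\in\{\pm1\}^M$ is random. For each dimer, $\eta$ equals a uniform sign on $G_{2i-1}$ and the opposite sign on $G_{2i}$. On every other spin it is a uniform sign. All these choices are independent. Then $s''\in\{\pm1\}^M$ and $y=m(s'')\in\{\pm1\}^N$. Every dimer on which $x$ and $x'$ differ is broken in $y$, so $y$ has at least $P/8$ broken dimers.

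We have $\E H_K(s'')=H_K(u)+\E H_K(\eta\circ v)$ and $\frac12(H_K(s)+H_K(s'))=H_K(u)+H_K(v)$. Only pairs of spins within one of the chosen dimers contribute to $\E H_K(\eta\circ v)$. This term is therefore at most $\frac12(2M/P)M=M^2/P$. By Eq.~\eqref{eq:vKv}, some outcome satisfies
\begin{equation}
E_K(y)\le H_K(s'')\le\max\{E_K(x),E_K(x')\}+\frac{2M^2}{\sqrt t}.
\label{eq:close}
\end{equation}

On the other hand, repairing $\lceil\varepsilon P\rceil\le2\varepsilon P$ dimers lowers $H_J$ by at least $\varepsilon R$. We can thus pass from $y$ to any prescribed ground state in $\lfloor1/(16\varepsilon)\rfloor\ge1/(32\varepsilon)$ steps, each of which lowers $H_J$ by at least $\varepsilon R$. By Eq.~\eqref{eq:resolve}, each step lowers $E_K$ by at least $M^{3/2}$. Comparing with Eq.~\eqref{eq:close}, we get $M^{3/2}/(32\varepsilon)\le2M^2/\sqrt t$. Hence $M\ge t/(4096\,\varepsilon^2)\ge N/(C\varepsilon^2)$.\qed

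\end{document}
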